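\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tol}{\mathtt{tol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\range}{\operatorname{range}}

\title{The Black-Box Complexity of\\ Randomized Local Model Order Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Buhr and Smetana approximate the range of a transfer operator by local solutions
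with random boundary data and describe the error and the cost as close to optimal.
We determine how far both can be improved, in the worst case over operators with
singular values at most $s_j=\exp(-\beta j^\alpha)$, $0<\alpha\le1$. We admit all
adaptive randomized algorithms that access the operator by applying it or its
adjoint. The best error of a space of dimension at most $m$ computed from $m$ such
solves is of order $m^{\alpha/2}s_m$, and Gaussian boundary data attain it. Our main
result concerns algorithms that guarantee the tolerance $s_n$ for every operator,
with failure probability at most $\eps\in[e^{-n},1/4]$. Their optimal median cost is
\[
n+(1+o(1))\Big(\frac{\alpha\ell}{2}\log n+\sqrt{2\ell\log(1/\eps)}\Big),
\qquad \ell=\frac{n^{1-\alpha}}{\alpha\beta}.
\]
A new stopping rule attains this cost without the adjoint. With the stopping rule of
Buhr and Smetana, the two terms in parentheses are asymptotically larger by factors
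of at least $1/\alpha$ and $\sqrt2$. The lower bounds persist for rescaled finite
element transfer operators of three-dimensional heat conduction, provided that the
contrast is unrestricted and the solver may commit an arbitrarily small error.
\end{abstract}

\section{Introduction}

Multiscale and domain decomposition methods assemble the approximate solution of a
partial differential equation (PDE) from small spaces attached to subdomains or
interfaces. Much of their cost lies in the local solves that generate these spaces.
The best local spaces are spanned by the leading left singular vectors of a transfer
operator $T$, which takes boundary data on an oversampling domain to the solution on
the region of interest \cite{BL,SP}. Its singular values typically obey a bound of
the form $s_j=\exp(-\beta j^\alpha)$. In $d$ space dimensions, separation of
variables gives $\alpha=1/(d-1)$ for the Laplacian on a cylinder. For rough
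coefficients see \cite{BL,HMP}.

Buhr and Smetana \cite{BS}, building on the range finder of Halko, Martinsson, and
Tropp \cite{HMT}, replace the singular vectors by solutions with Gaussian boundary
data; see \cite{CEGL} for an earlier use of such data. Their a priori bound exceeds
the Kolmogorov width by about the square root of the basis size. An a posteriori
estimator with $n_t$ further solves ensures a prescribed tolerance up to a prescribed
failure probability. It is natural to ask whether the square root and the further
solves are necessary. One could try other distributions, adapt the boundary data to
earlier solutions, or use the adjoint as in a Krylov method.

In this paper we answer this question for all algorithms that access $T$ through
products with $T$ and $T^*$, in the worst case over the operators with
$\sigma_j(T)\le s_j$. First, a space of dimension at most $m$ computed from $m$
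solves loses a factor of order $m^{\alpha/2}$ against $s_m$ (Theorem~\ref{thm:error}).
This is $\sqrt m$ for $\alpha=1$ and $m^{1/4}$ for $\alpha=1/2$. Hence no algorithm
improves on the a priori bound of \cite{BS} by more than a constant. Second, we find
the median cost of reaching the tolerance $s_n$ when the failure probability must be
at most $\eps\in[e^{-n},1/4]$ on every operator (Theorem~\ref{thm:cost}). Its excess
over $n$ is asymptotically the sum of a price for finding the space and a price for
the guarantee, and we obtain both with sharp constants. Here \cite{BS} can be
improved, and it suffices to change the stopping rule.

The difficulty is that the solves must be counted up to a small additive error. For
$\alpha=1$ and fixed $\eps$, the whole excess is of order $\log n$. We first show
that any algorithm leaves a direction unexplored that is spread over the singular
vectors. We then construct a volume-preserving transformation that plants a large
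rank-one error in this direction without changing any answer the algorithm has
received. Counting the possible perturbations gives the sharp constant.

Several lower bounds are known for test vectors chosen in advance. Witten and
Cand\`es \cite{WC} identify the worst-case ratio of the error of the range finder to
a given singular value. Epperly and Webber \cite{EW} prove that rotation-invariant
test matrices are minimax optimal in the Frobenius norm. The extremal matrices in both
works have two distinct nonzero singular values. Derezi\'nski et al.\ \cite{DLLM}
give a formula for the Frobenius error of the range finder. It is proved below the
stable rank and predicts the factor $\sqrt m$ for geometric decay.

Adaptive algorithms are treated in \cite{SER,BHSW,BN,Z}, and the role of the adjoint
is studied in \cite{HHT}. From \cite{SER,BHSW} we take two ideas: to plant a low-rank
matrix in a Gaussian one, and to use that the unobserved block remains Gaussian. The
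bounds for low-rank approximation in \cite{BN,Z} determine the number of products up
to constant or logarithmic factors, and therefore do not resolve the excess studied
here. Closest to our second result, Liu and Qu \cite{LQ} find the sharp
high-confidence cost of certifying a relative Frobenius error. They use forward
products, and the candidates are independent of the validation vectors. Our bound is
for the operator norm, counts construction and validation together, and allows both
to share adaptive forward and adjoint solves.

Section~\ref{sec:setting} fixes the setting and recalls the known upper bounds.
Section~\ref{sec:main} contains the algorithm and the two main theorems.
Section~\ref{sec:pde} carries the lower bounds over to a finite element problem, and
section~\ref{sec:concl} concludes.

\section{Approximating the range of a transfer operator from local solves}
\label{sec:setting}

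After discretization, a transfer operator is a linear map $T:S\to R$ between real
Hilbert spaces of finite dimension. We work in orthonormal coordinates, so that $T$
is a matrix and the condition numbers of the inner product matrices in \cite{BS}
equal one. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator
norm, $\|\cdot\|_F$ for the Frobenius norm, and $P_V$ for the orthogonal projection
onto $V$.

Fix $0<\alpha\le1$ and $\beta>0$, and put
\[
s_j=\exp(-\beta j^\alpha),\qquad \ell_j=\frac{j^{1-\alpha}}{\alpha\beta},\qquad
\cT=\{T:\ \sigma_j(T)\le s_j\text{ for all }j\}.
\]
The class $\cT$ contains matrices of all sizes. The constants $c,C>0$ and the
implied constants depend only on $\alpha$ and $\beta$. The integers $m$ and $n$ are
always large in terms of $\alpha$ and $\beta$.

Near the index $j$, the sequence drops by a factor $e$ in about $\ell_j$ steps. By
concavity,
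\begin{equation}\label{eq:ratio}
e^{(j-i)/\ell_j}\le s_i/s_j\le e^{(j-i)/\ell_i}\qquad(i\le j).
\end{equation}
Taylor's formula and comparison with integrals give, for large $t$ and
$x=O(\sqrt{t\ell_t})$,
\begin{equation}\label{eq:sums}
s_{t+x}\asymp s_te^{-x/\ell_t},\qquad
\sum_{j>t}s_j^2\le C\ell_ts_t^2,\qquad
\sum_{j\le t}s_j^{-2}\le C\ell_ts_t^{-2}.
\end{equation}
The two bounds on sums hold for all $t\ge1$.

\begin{definition}[Algorithms and their cost]
An \emph{algorithm} knows $S$ and $R$ and performs a finite sequence of
\emph{solves}. A forward solve evaluates $Tx$, and an adjoint solve evaluates $T^*y$.
Every decision is a measurable function of the earlier answers and of a random seed.
The algorithm returns the orthogonal projection $P$ onto an arbitrary subspace of
$R$. The \emph{cost} of a run is the larger of the number of solves and the rank of
$P$.
\end{definition}

If the space is spanned by computed solutions, the cost is simply the number of
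solves. The next definition formalizes the guarantee given by Algorithm~1 of
\cite{BS}, which requires no knowledge of the singular values.

\begin{definition}[Reliability]
An algorithm is \emph{$(\tol,\eps)$-reliable} if
$\Prob(\|T-PT\|>\tol)\le\eps$ for every operator $T$. We denote by $m_*(n,\eps)$ the
least $m$ such that some $(s_n,\eps)$-reliable algorithm has, for every $T\in\cT$,
cost at most $m$ with probability at least $1/2$.
\end{definition}

\begin{theorem}[{\cite[Theorems 10.5 and 10.6]{HMT}}]\label{thm:hmt}
Let $P_t$ project onto the span of $Tg_1,\dots,Tg_t$ for independent standard
Gaussian vectors $g_i$, and let $E_t=T-P_tT$. If $t=k+p$ with $k,p\ge2$, then
\begin{align*}
\E\|E_t\|_F&\le\Big(1+\frac{k}{p-1}\Big)^{1/2}\Big(\sum_{j>k}\sigma_j^2\Big)^{1/2},\\
\E\|E_t\|&\le\Big(1+\sqrt{\frac{k}{p-1}}\Big)\sigma_{k+1}
 +\frac{e\sqrt t}{p}\Big(\sum_{j>k}\sigma_j^2\Big)^{1/2}.
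\end{align*}
\end{theorem}

The second estimate is the a priori bound of \cite{BS} in orthonormal coordinates.
With $p=\lceil\ell_t\rceil+1$ and \eqref{eq:sums} we obtain, for $T\in\cT$ and large
$t$,
\begin{equation}\label{eq:upper}
\E\|E_t\|_F\le Ct^{1/2}s_t,\qquad \E\|E_t\|\le Ct^{\alpha/2}s_t .
\end{equation}

\section{The optimal error and the optimal cost}\label{sec:main}

Our first result shows that no algorithm improves the second bound in
\eqref{eq:upper}.

\begin{theorem}[Optimal error]\label{thm:error}
For all large $m$ and every algorithm whose cost never exceeds $m$, there is a
$T\in\cT$ such that
\[
\Prob\big(\|T-PT\|\ge c\,m^{\alpha/2}s_m\big)\ge0.9 .
\]
\end{theorem}

For the main result we write $\ell=\ell_n$ and
\[
r_1=\frac{\alpha\ell}{2}\log n,\qquad r_2=\sqrt{2\ell\log(1/\eps)},\qquad r=r_1+r_2 .
\]

\begin{theorem}[Optimal cost]\label{thm:cost}
As $n\to\infty$, uniformly for $e^{-n}\le\eps\le1/4$,
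\[
m_*(n,\eps)=n+(r_1+r_2)\big(1+O((\log n)^{-1/3})\big).
\]
The upper bound is attained by Algorithm~\ref{algo} with $b=\lceil\ell\rceil$.
\end{theorem}

Informally, the first $r_1$ extra solves remove the factor $n^{\alpha/2}$ of
Theorem~\ref{thm:error}. After that, the $j$th further residual is about
$e^{-j/\ell}$ times the tolerance, and it overlooks an error of size $\tol$ with
about that probability. The product of these probabilities reaches $\eps$ at $j=r_2$.
For the stated range of $\eps$ we shall use
\begin{equation}\label{eq:r}
\ell\le Cr/\log n,\qquad c\log n\le r\le C\sqrt{n\ell}\le Cn^{1-\alpha/2}.
\end{equation}

We prove the upper bound in subsection~\ref{sec:algo}, Theorem~\ref{thm:error} in
subsection~\ref{sec:apriori}, and the lower bound of Theorem~\ref{thm:cost} in
subsection~\ref{sec:aposteriori}. Subsection~\ref{sec:compare} gives the comparison
with \cite{BS}.

\subsection{An adaptive range finder that accumulates its tests}\label{sec:algo}

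As in \cite[Algorithm 4.2]{HMT} and \cite{MT}, every sample first tests the current
space and then joins it. We combine successive tests by Fisher's method
\cite{Fisher}. Let $\Phi_b$ be the distribution function of the norm of a standard
Gaussian vector in $\R^b$. Let $Q(j,x)$ be the upper normalized incomplete gamma
function, that is, the probability that a sum of $j$ independent standard exponential
variables exceeds $x$.

\begin{algo}\label{algo}
The input is $\tol$, $\eps$, and a block size $b$. Start with $P=0$. For
$i=1,2,\dots$:
\begin{enumerate}
\item Draw a standard Gaussian matrix $G_i$ with $b$ columns and compute $TG_i$.
\item Set $z_i=\|(I-P)TG_i\|/\tol$ and $\pi_i=\Phi_b(z_i)$.
\item Add the columns of $TG_i$ to the range of $P$.
\item Return $P$ if $Q\big(j,-\log(\pi_{i-j+1}\cdots\pi_i)\big)\le\eps/(2i^3)$ for
some $1\le j\le i$.
\end{enumerate}
\end{algo}

With the convention $Q(j,\infty)=0$, the algorithm stops almost surely. The following
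proof shows that it is reliable for every choice of $b$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:cost}]
Continue the sampling indefinitely and put $t_i=(i-1)b$. Let $v_i$ be a leading right
singular vector of $E_{t_i}$. It depends only on the earlier blocks, so the variables
$\pi_i^0=\Phi_b(|G_i^*v_i|)$ are independent and uniform on $[0,1]$. If the error
after block $i$ exceeds $\tol$, then so did all earlier errors, and hence
$\pi_l\ge\pi_l^0$ for all $l\le i$. The variable
$Q(j,-\log(\pi^0_{i-j+1}\cdots\pi^0_i))$ is uniform as well. The probability of
returning an inaccurate space is therefore at most
$\sum_i i\cdot\eps/(2i^3)<\eps$.

Now let $T\in\cT$, $\tol=s_n$, and $b=\lceil\ell\rceil$. For a fixed matrix $M$ one
has $\E\|MG_i\|\le\|M\|_F+\sqrt b\,\|M\|$ \cite[Proposition 10.1]{HMT}. Together with
\eqref{eq:sums}, \eqref{eq:upper}, and $\sqrt{n/b}\asymp e^{r_1/\ell}$, this gives a
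constant $C_0\ge1$ with
\[
\E\big[z_i\sqrt{e/b}\,\big]\le C_0e^{-(t_i-n-r_1)/\ell}\qquad(n\le t_i\le n+2r).
\]
Let $i_0$ be the first index with $t_{i_0}\ge n+r_1+\ell\log(2C_0)$, and put
\[
y=r(\log n)^{-1/3},\qquad j=1+\lceil(r_2+y)/b\rceil,\qquad i=i_0+j-1 .
\]
The first $i$ blocks take $ib\le n+r+y+C\ell\le n+2r$ solves. It remains to show that
the algorithm stops by block $i$ with probability at least $1/2$.

Each variable $z_{i_0+l}\sqrt{e/b}\,e^{lb/\ell}$, $0\le l<j$, has mean at most $1/2$.
With probability at least $1/2$ their average, and hence their product, is at most
one. The Chernoff bound $\Phi_b(z)\le(z\sqrt{e/b})^b$ then gives
\[
x:=-\log(\pi_{i_0}\cdots\pi_i)\ge\frac{b^2j(j-1)}{2\ell}\ge\frac{(r_2+y)^2}{2\ell}.
\]
A second Chernoff bound reads $Q(j,x)\le\vartheta^{-j}e^{-(1-\vartheta)x}$ for
$0<\vartheta<1$. For $\vartheta=1/\log n$ we have
\[
2\ell\big((1-\vartheta)x-\log(1/\eps)\big)\ge y^2-4r^2/\log n\ge y^2/2
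\ge c\,r(\log n)^{1/3},
\]
whereas $2\ell(j\log\log n+\log(2i^3))\le Cr\log\log n$ by \eqref{eq:r}. Thus
$Q(j,x)\le\eps/(2i^3)$.
\end{proof}

\subsection{A lower bound for the a priori error}\label{sec:apriori}

Both lower bounds use the same type of random operator. Given $m$, let
\[
b=\lceil\ell_m\rceil,\qquad N=m+b,\qquad D=1000N,\qquad
\Sigma=\tfrac14\operatorname{diag}(s_1,\dots,s_N),
\]
and define the $D\times D$ matrix
\begin{equation}\label{eq:model}
T=(A+F)\Sigma Z+W .
\end{equation}
The four random matrices are independent of each other and of the seed. The entries
of $A\in\R^{D\times N}$ and $Z\in\R^{N\times D}$ are independent
$\mathcal N(0,1/D)$ variables, and those of $W$ are independent
$\mathcal N(0,s_D^2/(144D))$ variables. For Theorem~\ref{thm:error} we take $F=0$.
The matrix $F$ of subsection~\ref{sec:aposteriori} satisfies $\|F\|\le1.5$ with
probability $1-o(1)$, and the lemmas below cover both cases.

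Call a draw \emph{regular} if all singular values of $A$ and $Z$ lie in $[0.9,1.1]$,
$\|F\|\le1.5$, and $\|W\|\le s_D/4$. The singular values of a standard Gaussian
$d_1\times d_2$ matrix, $d_1\ge d_2$, lie within $\sqrt{d_2}+t$ of $\sqrt{d_1}$
except with probability $2e^{-t^2/2}$ \cite[Theorem II.13]{DS}. So a draw is regular
with probability $1-o(1)$. In that case $\sigma_j(T)\le0.97s_j$ for all $j$, and
$T\in\cT$.

By orthogonalizing inputs and adding unused solves, we may assume that an algorithm
of cost at most $m$ makes exactly $m$ solves, which we also call steps. The inputs of
its $f$ forward steps are the orthonormal columns of a matrix $X$. Those of its
$a=m-f$ adjoint steps are the orthonormal columns of $Y$. We call a nonzero
$w\in\R^N$ \emph{blind} if $w^*ZX=0$.

We need three lemmas. Part (i) of the first is the usual conditioning argument, cf.\
\cite{SER,BHSW}.

\begin{lemma}\label{lem:adapt}
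An observer asks for a fixed number of products $Gx$ or $G^*y$, each chosen as a
measurable function of the earlier answers. Let $\mathcal X$ and $\mathcal Y$ be the
spans of the vectors $x$ and $y$.
\begin{enumerate}
\item[(i)] Let $G$ have independent centered Gaussian entries of equal variance. Given
the answers, $P_{\mathcal Y^\perp}GP_{\mathcal X^\perp}$ has the same law as
$P_{\mathcal Y^\perp}G'P_{\mathcal X^\perp}$ for an independent copy $G'$.
\item[(ii)] Let the matrix $J$ be a measurable function of the answers with
$J\mathcal X=0$ and $J^*\mathcal Y=0$. Then $G\mapsto G+J$ is a bijection that
preserves the answers and Lebesgue measure.
\end{enumerate}
\end{lemma}

\begin{proof}
The new information in a product consists of the coordinates of $G$ along an
orthonormal family of matrices, orthogonal to the families used before. After the
last product, continue with an orthonormal basis of
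$\mathcal Y^\perp\otimes\mathcal X^\perp$. This expands $G$ in an orthonormal basis
whose $i$th element depends only on the first $i-1$ coordinates. By induction and
Fubini's theorem, the map from $G$ to its coordinates is a bijection that preserves
the Euclidean norm and Lebesgue measure. In (i) the coordinates are therefore
independent Gaussians. The map in (ii) translates the unobserved coordinates by a
function of the observed ones.
\end{proof}

\begin{lemma}\label{lem:blind}
With probability $1-o(1)$, every blind vector $w$ satisfies
\[
\|T-PT\|\ge0.8\,|w|/|\Sigma^{-1}w| .
\]
\end{lemma}

\begin{proof}
Condition on the seed and on $F$, $Z$, $W$, where we may assume that
$\sigma_N(Z)\ge0.9$. The algorithm can be simulated by asking for $A\Sigma Zx$ in a
forward step and for $A^*y$ in an adjoint step. Condition also on these answers,
which fix $X$, $Y$, and $P$.

Let $w$ be a blind vector that maximizes the ratio, and put $v=Z^*w/|Z^*w|$. The unit
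vector $\Sigma^{-1}w/|\Sigma^{-1}w|$ is orthogonal to $\range(\Sigma ZX)$, and its
inner product with $\Sigma Zv$ equals $|Z^*w|/|\Sigma^{-1}w|$. The component of
$\Sigma Zv$ orthogonal to $\range(\Sigma ZX)$ thus has length
$\lambda\ge0.9|w|/|\Sigma^{-1}w|$. By Lemma~\ref{lem:adapt}(i), the projection of
$Tv$ onto $(\range P+\range Y)^\perp$ is Gaussian with covariance $\lambda^2I/D$ and
some mean. This space has dimension at least $D-2m\ge0.998D$. Whatever the mean, the
projection has norm at least $0.9\lambda$ with probability $1-o(1)$.
\end{proof}

We identify $\R^M$ with the vectors in $\R^N$ supported in the first $M$ coordinates.

\begin{lemma}\label{lem:mart}
Fix $M\le N$, a positive semidefinite $B\in\R^{M\times M}$, and $\lambda\ge1$. For
$0\le t\le\min(m,M-1)$ there are random subspaces $V_t\subset\R^M$ of dimension
$M-t$, orthogonal to $Zx$ for every forward input $x$ of the first $t$ steps, with
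the following property. With probability at least $1-1/\lambda$, for all $t$,
\[
\tr(BP_{V_t})\le\lambda\,\frac{M-t}{M}\,\tr(B)\,
\exp\Big(\sum_{\text{adjoint steps }i\le t}\frac1{M-i}\Big).
\]
\end{lemma}

\begin{proof}
Condition on the seed and on $A$, $F$, $W$. Simulate the algorithm by asking for $Zx$
in a forward step and for $Z^*\zeta$, where $\zeta=\Sigma(A+F)^*y$, in an adjoint
step. Let $V_0=\R^M$, and let $V_t$ be a hyperplane of $V_{t-1}$ orthogonal to the
vector $Zx$ or $\zeta$ of step $t$.

Suppose that step $t$ is a forward step. The space $V_{t-1}$ is orthogonal to all
earlier $\zeta$, and $x$ is orthogonal to the earlier forward inputs. By
Lemma~\ref{lem:adapt}(i), $P_{V_{t-1}}Zx$ is an isotropic Gaussian vector given the
past. Hence the conditional mean of $\tr(BP_{V_t})/(M-t)$ equals
$\tr(BP_{V_{t-1}})/(M-t+1)$. In an adjoint step the trace does not increase, so this
quotient grows by a factor of at most $1+1/(M-t)\le e^{1/(M-t)}$. The quotient
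divided by the exponential in the statement is therefore a nonnegative
supermartingale. The maximal inequality completes the proof.
\end{proof}

A single application of Lemma~\ref{lem:mart} would lose a factor that grows with the
number of adjoint steps. We avoid this by matching $M$ and $t$ to the positions of
these steps.

\begin{proof}[Proof of Theorem~\ref{thm:error}]
For every integer $0\le j\le m/b$, apply Lemma~\ref{lem:mart} with $M_j=m+b-jb$,
$\lambda_j=40\cdot2^j$, and the leading $M_j\times M_j$ block $B_j$ of $\Sigma^{-2}$.
All conclusions hold together with probability at least $0.95$. By \eqref{eq:ratio},
\eqref{eq:sums}, and $M_j\ge b$,
\begin{equation}\label{eq:Bj}
\tr B_j\le Cb\,e^{-2j}s_m^{-2},\qquad (j+1)M_j\ge m .
\end{equation}

For $0\le j\le a/b$, let $u_j\ge jb$ be the least number such that the last $u_j$
steps contain $jb$ adjoint steps. Choose $j$ to minimize $2^{-j}(u_j+b)$, and put
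$t=m-u_j$. Since $u_0=0$,
\[
b\le M_j-t=u_j+b-jb\le2^jb .
\]
Number the adjoint steps backward from the end. For $l\ge j$, an adjoint step $i$
whose number lies in $(lb,(l+1)b]$ satisfies
\[
M_j-i\ge u_l+b-jb\ge2^{l-j}(j+1)b-jb\ge2^{l-j}b .
\]
These groups contain all adjoint steps $i\le t$, so the sum in Lemma~\ref{lem:mart}
is at most $2$.

There are $u_j-jb$ forward steps after step $t$. The space $V_t$ belonging to $M_j$
therefore has a subspace of dimension $b$ that is orthogonal to $\range(ZX)$. One
element $w$ of an orthonormal basis of this subspace satisfies, by \eqref{eq:Bj},
\[
|\Sigma^{-1}w|^2\le\frac{\tr(B_jP_{V_t})}{b}\le C\,4^j\,\frac{\tr B_j}{M_j}
\le C(j+1)\Big(\frac4{e^2}\Big)^j\frac bm\,s_m^{-2}\le Cm^{-\alpha}s_m^{-2}.
\]
By Lemma~\ref{lem:blind}, with probability at least $0.95-o(1)$ the draw is regular
and $\|T-PT\|\ge c\,m^{\alpha/2}s_m$. Averaging gives a fixed regular draw for which
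the probability over the seed is at least $0.9$.
\end{proof}

\subsection{A lower bound for the cost of an a posteriori guarantee}
\label{sec:aposteriori}

Consider an $(s_n,\eps)$-reliable algorithm that has cost at most $m$ with
probability at least $1/2$ on each $T\in\cT$. We may assume $n\le m\le n+r$. Cut the
algorithm off after $m$ solves. We say that it \emph{accepts} if it has finished with
cost at most $m$, and we set $P=0$ otherwise. We normalize its inputs as before.

On each $T\in\cT$ it accepts with error at most $s_n$ with probability at least
$1/4$. Theorem~\ref{thm:error} therefore gives $c\,m^{\alpha/2}s_m\le s_n$, and by
\eqref{eq:ratio},
\begin{equation}\label{eq:first}
m\ge n+r_1-C\ell .
\end{equation}
It remains to show that the term $r_2$ adds to this bound. Put
\begin{gather*}
K=\lceil(\log n)^{1/3}\rceil,\qquad k=n-\lceil(K+2)\ell\log n\rceil,\qquad
q=m-k,\qquad L=N-k=q+b,\\
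p=100L,\qquad \nu=1+3\min(L,2r)/K,\qquad \tau=5s_n .
\end{gather*}
By \eqref{eq:ratio} and \eqref{eq:r} we have $b\asymp\ell$, $L\to\infty$, and
\begin{equation}\label{eq:par}
s_k\ge n^{K+2}s_n,\qquad \nu\le L\le CKr=o(n),\qquad \nu+\sqrt{\ell L}\le Cr/K .
\end{equation}

We call the first $k$ coordinates of $\R^N$ the \emph{head} and the other $L$ the
\emph{window}, and we split vectors accordingly as $w=w'+w''$. Let $A_1$ consist of
the head columns of $A$. Let $U\subset\R^D$ be the span of the first $p$ coordinate
vectors. In \eqref{eq:model}, let $F$ have independent $\mathcal N(0,1/p)$ entries in
the first $p$ rows of the window columns, and zeros elsewhere. This block will absorb
perturbations of bounded norm at a price of $e^{-O(L)}$ in probability, whereas $A$
would charge $e^{-O(n)}$.

The first lemma describes a typical successful run. The second turns successful runs
into failures.

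\begin{lemma}\label{lem:typical}
With probability at least $1/10$ the draw is regular, the algorithm accepts,
$\|T-PT\|\le s_n$, and the following statements hold. Here $i\in[0,q]$ is the number
of forward steps after step $k$.
\begin{enumerate}
\item[(a)] Some blind unit vector $w\in\R^{k+i+b}$ satisfies $|w''|^2\le30L^2/(nb)$.
\item[(b)] At least $a-(q-i)-\nu+1$ singular values of $A_1^*Y$ are at least $n^{-K}$.
\item[(c)] $\|(I-P)A_1\|\le6n^{-K-2}$ and $\|PP_U\|_F\le0.15\sqrt p$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first three properties hold with probability at least $1/4-o(1)$. Below we
discard one event of probability at most $1/10$ and several of probability $o(1)$.

There is a blind vector in $\R^{f+1}$, so Lemma~\ref{lem:blind} gives
$s_{f+1}\le5s_n$. By \eqref{eq:ratio} we have $f+1\ge n-2\ell$. Consequently
\begin{equation}\label{eq:a}
a\le m-n+1+2\ell\le\min(L,2r).
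\end{equation}

(a) Apply Lemma~\ref{lem:mart} with $M=N$, $\lambda=10$, and $B$ the projection onto
the window. For $t=k$ it gives $\tr(BP_{V_k})\le10e^{a/L}L^2/N\le30L^2/n$. The space
$V_k$ has dimension $L$. Orthogonality to $\range(ZX)$ imposes $i$ further linear
conditions, and membership in $\R^{k+i+b}$ imposes $L-i-b$. A subspace of dimension
at least $b$ remains. One element of an orthonormal basis of it is as required.

(b) Condition on everything except $A_1$. Simulate the algorithm by asking for
$A_1(\Sigma Zx)'$ and $A_1^*y$. At an adjoint step $t\le k$, choose a unit vector
$z\in\R^k$ orthogonal to the $t-1$ vectors $(\Sigma Zx)'$ or $A_1^*y$ of the earlier
steps. By Lemma~\ref{lem:adapt}(i), the current input $y$ gives
$z^*A_1^*y\sim\mathcal N(0,1/D)$ conditionally on the past. Except with probability
$k\sqrt D\,n^{-2}=o(1)$, all these numbers have modulus at least $n^{-2}$.

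Let $Y_0$ hold the $a_0=a-(q-i)$ adjoint inputs of the first $k$ steps. Each column
of $A_1^*Y_0$ then has distance at least $n^{-2}$ from the span of its predecessors.
So the product of the $a_0$ singular values is at least $n^{-2a_0}$. Each of them is
at most $n$, and hence at most $3a_0/K$ are smaller than $n^{-K}$. By \eqref{eq:a},
$3a_0/K\le\nu-1$. Appending the other columns of $Y$ does not decrease any singular
value.

(c) The matrix $A_1$ consists of the head columns of $(T-W)Z^+\Sigma^{-1}$, where
$Z^+$ is the pseudoinverse. Therefore
$\|(I-P)A_1\|\le1.25s_n\cdot4/(0.9s_k)\le6n^{-K-2}$. Let $\Pi$ be the projection onto
$\range A_1$. Then
\[
\|P(I-\Pi)\|_F^2=\operatorname{rank}P-k+\|(I-P)\Pi\|_F^2\le q+1\le p/100 .
\]
The variable $\|P_UA_1\|_F^2$ is a $\chi^2_{pk}$ variable divided by $D$, so it is at
most $p/500$ with probability $1-o(1)$. In that case
$\|\Pi P_U\|_F\le\|P_UA_1\|_F/0.9\le0.05\sqrt p$. The triangle inequality gives the
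claim.
\end{proof}

\begin{lemma}[Change of measure]\label{lem:change}
Fix an integer $0\le i\le q$, a number $\omega\ge0$, and a window vector $\xi$ with
$|\xi|\le e^{\omega/\ell}$. Let $\mathcal G(i,\xi)$ be the event that the conclusions
of Lemma~\ref{lem:typical} hold with this $i$ and that some blind unit vector $w$
satisfies
\begin{equation}\label{eq:guess}
|(\tau\Sigma^{-1}w)''-\xi|\le1 .
\end{equation}
Then
\[
\eps\ge\Prob(\mathcal G(i,\xi))\,\exp\big(-CL-(q-i+\nu)\,\omega/\ell\big).
\]
\end{lemma}

\begin{proof}
Write $\theta=(A,F,Z)$ and $T_\theta^u=(A+F+u\xi^*)\Sigma Z$ for $u\in U$. Let $\rho$
and $\varphi$ be the Lebesgue densities of $\theta$ and $W$, where $F$ is identified
with its nonzero block. In the model $T=T^u_\theta+W$, the pair $(\theta,T)$ has
density $\rho(\theta)\varphi(T-T_\theta^u)$. The model \eqref{eq:model} is the case
$u=0$. For every $u$, the probability of accepting with an error above $s_n$ is at
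most $\eps$. In Steps 1--3 we fix $u$ and the seed, so that $X$, $Y$, and $P$ are
functions of $T$.

\emph{Step 1: a transformation of $(\theta,T)$.} If no blind unit vector satisfies
\eqref{eq:guess}, leave $(\theta,T)$ unchanged. Otherwise these vectors form a
compact set that depends only on $ZX$. Select one, $w$, as a measurable function of
$ZX$, and put $\gamma=\tau\Sigma^{-1}w$. Let $\Pi'$ be the projection of $\R^N$ onto
the head vectors orthogonal to $\gamma'$, and let $H=\Pi'A^*Y$. Let
$\mathcal V\subset\R^a$ be the span of the right singular vectors of $H$ with
singular value at least $n^{-K}$. Define
\[
U_0=\{z\in U:\ Y^*z\in\mathcal V\},\qquad u_0=P_{U_0}u,\qquad v=(H^*)^+Y^*u_0 .
\]
Since $v\in\range\Pi'$, we have
\begin{equation}\label{eq:v}
Fv=0,\qquad \gamma^*v=0,\qquad Y^*(u_0-Av)=0,\qquad |v|\le n^K|u_0| .
\end{equation}
The transformed pair $(\tilde\theta,\tilde T)$ is given by
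\begin{gather*}
\tilde T=T+\tau(u_0-Av)w^*Z,\\
\tilde A=A+u_0(\gamma')^*,\qquad
\tilde F=F+u_0(\gamma'')^*-u\xi^*,\qquad
\tilde Z=(I-\tau\Sigma^{-1}vw^*)Z .
\end{gather*}
From \eqref{eq:v} and $\gamma^*\Sigma=\tau w^*$ we obtain
\[
T^u_{\tilde\theta}=(A+F+u_0\gamma^*)(I-v\gamma^*)\Sigma Z
=T_\theta^0+\tau(u_0-Av)w^*Z ,
\]
and therefore
\begin{equation}\label{eq:noise}
\tilde T-T^u_{\tilde\theta}=T-T^0_\theta .
\end{equation}

\emph{Step 2: the transformation preserves Lebesgue measure.} First change $T$ with
$\theta$ fixed. The matrix $\tilde T-T$ depends on $T$ only through $X$ and $Y$. It
satisfies $(\tilde T-T)X=0$ because $w$ is blind, and $Y^*(\tilde T-T)=0$ by
\eqref{eq:v}. By Lemma~\ref{lem:adapt}(ii), $T\mapsto\tilde T$ is a
measure-preserving bijection, and the algorithm runs identically on $T$ and
$\tilde T$.

Next change $\theta$ with $\tilde T$, and hence $X$ and $Y$, fixed. We have
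$\tilde ZX=ZX$ and $\tilde A\Pi'=A\Pi'$. The matrix $ZX$ determines $w$, $\gamma$,
and $\Pi'$, and then $A\Pi'$ determines $u_0$ and $v$. Once $ZX$ and $A\Pi'$ are
fixed, the map translates $A(I-\Pi')$ and $F$, and it multiplies $Z(I-XX^*)$ from the
left by a fixed matrix of determinant $1-\gamma^*v=1$. By Fubini's theorem,
$\theta\mapsto\tilde\theta$ is a measure-preserving bijection too.

\emph{Step 3: successful runs become failures.} Suppose that $\mathcal G(i,\xi)$
holds and that
\begin{equation}\label{eq:u}
|u_0|\le1.1,\qquad |(I-P)u_0|\ge0.6,\qquad |u-u_0|\le e^{-\omega/\ell}.
\end{equation}
By Lemma~\ref{lem:typical}(c) and \eqref{eq:v}, $|(I-P)Av|\le7n^{-2}$. Thus
\[
\|(I-P)\tilde T\|\ge5s_n\,(0.6-7n^{-2})\cdot0.9-s_n>s_n ,
\]
and the algorithm accepts an inaccurate space for $\tilde T$.

We now compare densities. Let $G$ have independent $\mathcal N(0,1/d)$ entries.
Adding a matrix of nuclear norm at most $\delta$ lowers the logarithm of the density
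by at most $d(\delta\|G\|+\delta^2/2)$. By \eqref{eq:par} and \eqref{eq:v}, the
matrices $\tilde A-A$ and $\tilde Z-Z$, which have rank at most one, have norm
$O(n^{-2})$. They contribute $o(1)$. The matrix
$\tilde F-F=u_0(\gamma''-\xi)^*-(u-u_0)\xi^*$ has nuclear norm at most $2.1$ and
contributes at most $6p$. Hence $\rho(\tilde\theta)\ge e^{-7p}\rho(\theta)$.

Changing variables by Step 2, using \eqref{eq:noise}, and integrating over the seed,
we find for every $u\in U$ that
\begin{equation}\label{eq:eachu}
\eps\ge e^{-7p}\,\Prob\big(\mathcal G(i,\xi)\text{ and \eqref{eq:u} hold}\big),
\end{equation}
where $\Prob$ refers to the model \eqref{eq:model}.

\emph{Step 4: averaging over $u$.} Draw $u\sim\mathcal N(0,I/p)$ on $U$
independently, and fix an outcome in $\mathcal G(i,\xi)$. The space $U_0$ does not
depend on $u$. Up to zero rows, $H$ differs from $A_1^*Y$ by a matrix of rank at most
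one. By Lemma~\ref{lem:typical}(b), the codimension of $U_0$ in $U$ is therefore at
most $q-i+\nu\le p/50$. It follows that $0.9\le|u_0|\le1.1$ with probability
$1-o(1)$. By Lemma~\ref{lem:typical}(c), $\E|Pu_0|^2\le0.15^2$, so $|Pu_0|\le0.3$
with probability at least $3/4$. The first two conditions in \eqref{eq:u} thus hold
with probability at least $1/2$.

The vector $u-u_0$ is independent of $u_0$. A standard Gaussian variable lies in
$[-\delta,\delta]$ with probability at least $\delta/3$ if $\delta\le1$. Applying this
to each coordinate of $\sqrt p\,(u-u_0)$ shows that the third condition has
probability at least $(e^{-\omega/\ell}/3)^{q-i+\nu}$. Averaging \eqref{eq:eachu}
over $u$ proves the lemma.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:cost}]
Define $n_*=n+\ell\log\big(\sqrt{nb}/(110L)\big)$. By \eqref{eq:par},
\begin{equation}\label{eq:nstar}
n_*\ge n+r_1-\ell\log(CL/\ell)\ge n+r_1-C\sqrt{\ell L}\ge n+r_1-Cr/K .
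\end{equation}
By \eqref{eq:ratio}, $s_n/s_j\le e^{(j-n)/\ell}$ for all $j$. For $w$ as in
Lemma~\ref{lem:typical}(a), the vector $(\tau\Sigma^{-1}w)''$ therefore lies in the
ellipsoid with semiaxes
\[
\max\big(1,e^{(j-n_*)/\ell}\big),\qquad k<j\le k+i+b .
\]
Put $\omega_i=\max(0,k+i+b-n_*)$. The points of this ellipsoid have norm at most
$e^{\omega_i/\ell}$, and the product of its semiaxes is at most
$\exp((\omega_i+1)^2/(2\ell))$. The ellipsoid contains the unit ball. A comparison of
volumes thus shows that a maximal $1$-separated subset has at most
$3^L\exp((\omega_i+1)^2/(2\ell))$ elements. Every point of the ellipsoid is within
distance one of this subset.

There are $q+1\le L$ possible values of $i$. By Lemma~\ref{lem:typical}, there are an
$i$ and an element $\xi$ of the corresponding subset such that
\[
\Prob(\mathcal G(i,\xi))\ge\frac{1}{10L\,3^L}\exp\Big(-\frac{(\omega_i+1)^2}{2\ell}\Big).
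\]
Let $\Delta=\max(0,N-n_*)$. If $\omega_i>0$, then $\omega_i+q-i=\Delta$. Whether or
not $\omega_i$ vanishes, Lemma~\ref{lem:change} gives
\[
\log(1/\eps)\le CL+\frac{(\omega_i+1)^2+2\omega_i(q-i+\nu)}{2\ell}
\le CL+\frac{(\Delta+\nu+1)^2}{2\ell}.
\]
By \eqref{eq:par} this implies $r_2\le\Delta+Cr/K$. If $\Delta>0$, then
$m=n_*+\Delta-b\ge n+r_1+r_2-Cr/K$ by \eqref{eq:nstar}. If $\Delta=0$, then
$r_2\le Cr/K$, and \eqref{eq:first} gives the same conclusion.
\end{proof}

\subsection{Comparison with a fixed set of test vectors}\label{sec:compare}

Algorithm~1 of \cite{BS} draws $n_t$ Gaussian test vectors once and then enlarges the
basis by independent samples. With $t$ basis vectors it has used $t+n_t$ solves. It
can stop only if every test vector $g$ satisfies
\begin{equation}\label{eq:bs}
|E_tg|\le\sqrt2\,\operatorname{erf}^{-1}(\eps^{1/n_t})\,\tol .
\end{equation}
Its actual threshold is smaller still, because $\eps$ is divided by the rank of $T$.

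\begin{proposition}\label{prop:bs}
Let $T=\operatorname{diag}(s_1,\dots,s_{3n})$, $\tol=s_n$, and
$e^{-n}\le\eps\le1/4$. If, for some $n_t$, Algorithm~1 of \cite{BS} stops within $m$
solves with probability at least $1/2$, then
\[
m\ge n+r_1/\alpha+\sqrt2\,r_2-C\ell\log\log n .
\]
\end{proposition}

The factor $1/\alpha$ arises because a single test vector measures the Frobenius norm
of the error. The factor $\sqrt2$ arises because the test vectors do not enter the
basis.

\begin{proof}
We may assume $m\le2n$. Let $t=\max(m-n_t,n)$ and $b=\lceil\ell\rceil$, and let $g$
be the first test vector. Residuals decrease as samples are added, so \eqref{eq:bs}
holds for this $t$ with probability at least $1/2$.

Let $w$ be the projection of $g$ onto the $b$-dimensional subspace of $\R^{t+b}$
orthogonal to $g_1,\dots,g_t$. Then $T^{-1}w$ is orthogonal to $Tg_1,\dots,Tg_t$, and
so $|E_tg|\ge|w|^2/|T^{-1}w|$. The variable $|w|^2$ has the law $\chi_b^2$, and the
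direction of $w$ is uniform in $\R^{t+b}$. By \eqref{eq:sums},
$\E[|T^{-1}w|^2/|w|^2]\le C\ell s_t^{-2}/t$. With probability at least $3/4$ we thus
have
\[
|E_tg|\ge c\sqrt n\,s_t\ge c\sqrt n\,e^{-(t-n)/\ell}s_n .
\]
Since $n_t\le2n$ and $\eps\le1/4$, we also have
$\operatorname{erf}^{-1}(\eps^{1/n_t})\le C\eps^{1/n_t}\sqrt{\log n}$. Comparison
with \eqref{eq:bs} gives
\[
t-n\ge\frac\ell2\log n+\frac{\ell\log(1/\eps)}{n_t}-C\ell\log\log n .
\]
In particular $t>n$, so that $m=t+n_t$. Finally,
$n_t+\ell\log(1/\eps)/n_t\ge\sqrt2\,r_2$.
\end{proof}

\section{Application to heat conduction with high contrast}\label{sec:pde}

The matrices \eqref{eq:model} were chosen without regard to a PDE. We now show that,
after scaling, they are limits of transfer operators. The construction is the
resistor crossbar of analog computing. For the wide range of limits that
three-dimensional diffusion admits at high contrast, see \cite{CS}.

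We use a three-dimensional version of the first example in \cite{BS}. Let
\[
\Omega=(-1,1)\times(0,1)^2,\qquad \Gamma_{out}=\{\pm1\}\times(0,1)^2,\qquad
\Gamma_{in}=\{0\}\times(0,1)^2 .
\]
Consider $-\operatorname{div}(\mu\nabla u)=0$ with Dirichlet data on $\Gamma_{out}$
and homogeneous Neumann conditions elsewhere. Discretize with trilinear elements on
cubes of side $h=1/(2D+1)$, where now $D\ge2$ is any integer. The conductivity $\mu$
is scalar, positive, and constant on each cube. Let $S$ be the space of discrete
traces on $\Gamma_{out}$, and $R$ the space of discrete traces on $\Gamma_{in}$ with
mean zero, both with the $L^2$ inner product. The operator $T_\mu:S\to R$ returns the
trace of the solution minus its mean. The constant function is added to the reduced
space separately.

\begin{proposition}\label{prop:pde}
There are $D$-dimensional subspaces $S_0\subset S$ and $R_0\subset R$ and a number
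$\kappa=\kappa(D)>0$ with the following property. Every operator $S\to R_0$ that
vanishes on $S_0^\perp$ and has norm at most $2\kappa$ is a limit of operators
$T_\mu$.
\end{proposition}

\begin{proof}
Let $I_i=[2ih,(2i+1)h]$ for $0\le i\le D$. We form a network from four kinds of
boxes:
\[
\begin{array}{llll}
\text{electrode }i: &[0,h]\times I_i\times[0,1],&
\text{wire }(i,j): &[h,1-2h]\times I_i\times I_j,\\[2pt]
\text{bus }j: &[1-2h,1-h]\times[0,1]\times I_j,\quad&
\text{contact }j: &[1-h,1]\times[0,1]\times I_j.
\end{array}
\]
Let $(\pi_{ij})$ be a matrix with positive entries and row sums one. Give wire
$(i,j)$ the conductivity $\delta\pi_{ij}$ and the contacts the conductivity one. We
take three successive limits in the discrete energy minimization. Each stays in the
closure of the set of transfer operators.

First let the conductivity outside the network tend to zero. The network is connected
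and touches $\Gamma_{out}$, so its energy is strictly convex in its free nodal
values. These values converge to the minimizer of that energy. Each node of
$\Gamma_{in}$ belongs to exactly one electrode, so the trace converges.

Second, let the conductivity of the electrodes and buses tend to infinity. The
solution becomes a constant $e_i$ on electrode $i$ and a constant $v_j$ on bus $j$,
and it becomes affine along each wire. Let $\phi_j(g)$ be the mean of the boundary
datum $g$ over $\{1\}\times[0,1]\times I_j$. Up to terms that depend only on $g$, the
energy is now
\[
\sum_j(v_j-\phi_j(g))^2+\frac{\delta h^2}{1-3h}\sum_{i,j}\pi_{ij}(e_i-v_j)^2 .
\]
Third, let $\delta\to0$. Then $e_i\to\sum_j\pi_{ij}\phi_j(g)$.

Let $\psi_i\in R$ be obtained by subtracting the mean from the discrete trace that is
one at the nodes of electrode $i$ and zero at the others. The limit operator is
$g\mapsto\sum_{i,j}\pi_{ij}\phi_j(g)\psi_i$. The functionals $\phi_j$ are linearly
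independent, and the only linear relation among the $\psi_i$ is $\sum_i\psi_i=0$. Let
$R_0$ be the span of the $\psi_i$. Let $S_0$ consist of the Riesz representatives of
the functionals $\sum_jz_j\phi_j$ with $\sum_jz_j=0$.

Take $\pi_{ij}=1/(D+1)+B_{ij}$, where $B$ is any sufficiently small matrix with zero
row and column sums. The limit operator is then
$g\mapsto\sum_{i,j}B_{ij}\phi_j(g)\psi_i$. This formula defines a linear isomorphism
from the matrices with zero row and column sums onto the operators $S\to R_0$ that
vanish on $S_0^\perp$. The limits therefore fill a neighborhood of zero.
\end{proof}

\begin{corollary}\label{cor:pde}
Let $n$ be large, $D\ge2000n$, and $\eta>0$. Admit only the operators
$\kappa^{-1}T_\mu$ on the above mesh, both in $\cT$ and in the definition of
reliability. Suppose that the solves are performed with an unknown operator within
distance $\eta$ of $\kappa^{-1}T_\mu$, and take all worst cases over this operator as
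well. Then Theorem~\ref{thm:error} with $m=n$ and the lower bound of
Theorem~\ref{thm:cost} remain true, with constants independent of $D$ and $\eta$.
\end{corollary}

\begin{proof}
The proofs in section~\ref{sec:main} involve matrices of size at most $2000n$. They
use the cost assumption only for regular draws, where $\sigma_j(T)\le0.97s_j$. They
use reliability only for these draws and for the matrices $\tilde T$ in Step~3 of the
proof of Lemma~\ref{lem:change}, which satisfy $\|\tilde T\|\le s_1+C\tau n^K\le2$.

Embed a matrix $T$ of this size with $\|T\|\le2$ isometrically as an operator from
$S_0$ to $R_0$, extended by zero. Run the given algorithm with $T$ as its solver, and
project the returned space onto the embedded target space. This projection increases
neither the dimension nor the error for $T$.

By Proposition~\ref{prop:pde}, $T$ is an admissible solver for a sequence of
operators $\kappa^{-1}T_\mu$ that converges to $T$. The run is the same for all of
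them. Reliability for this sequence therefore implies reliability for $T$, and a
lower bound on the error for $T$ holds up to a factor $2$ far enough along the
sequence. If $\sigma_j(T)\le0.97s_j$ for all $j$, then the sequence eventually lies
in $\cT$. Hence both proofs apply.
\end{proof}

\section{Conclusions}\label{sec:concl}

In the worst case over black-box operators with singular values at most
$\exp(-\beta j^\alpha)$, Gaussian boundary data give the optimal error for a given
cost, up to a constant factor. They also give the optimal median cost of a guaranteed
tolerance, up to a relative error $o(1)$ in the excess over $n$. At this precision,
adaptive boundary data and adjoint solves bring no gain. The remaining room for
improvement in \cite{BS} lies in the stopping rule, and Algorithm~\ref{algo} exhausts
it asymptotically.

The results are asymptotic and make no prediction for small basis sizes. The lower
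bounds do not cover methods that inspect the coefficient or the solution on the whole
oversampling domain. Their transfer to a PDE uses unrestricted contrast and an
inexact solver. Whether the same excess is necessary for a uniformly elliptic family
of coefficients remains open.

\end{document}
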